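# Counting All the Eigenvalues of a Large Implicit Matrix from Noisy Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessians and covariance matrices of statistics and machine learning are often too large to store, and can be multiplied by a vector only approximately, using fresh data each time. Their spectra combine a large bulk with a few outliers, so a useful estimate must have small *relative* error. We give an algorithm that counts the eigenvalues in every subset of the real line simultaneously, to within a factor $1\pm\delta$ at resolution $\epsilon$. It uses $\tilde O(\delta^{-2}(\epsilon^{-1}+\sigma^2\epsilon^{-2}))$ products with independent unbiased estimates of variance $\sigma^2$. It makes one pass over the data, stores a constant number of vectors, and assumes only two moments of the noise. For fixed $\delta$ the number of products is optimal up to logarithmic factors. At a constant noise level, the whole spectrum therefore costs essentially no more than the largest eigenvalue. We also determine, up to logarithmic factors, the cost of estimating the spectral density in the Wasserstein distance.

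## 1 Introduction

Much of what we want to know about a large model is recorded in the spectrum of a matrix. The eigenvalues of a Hessian tell us how many directions are flat, how many lead downhill, and how many are sharp enough to limit the step size. These numbers can differ by many orders of magnitude. Neural network Hessians, for example, have a bulk near zero and a handful of isolated outliers (Ghorbani et al., 2019). An estimate that is accurate for 99% of the eigenvalues can miss all of the interesting ones.

The standard tools combine random probe vectors with polynomial expansions (Skilling, 1989; Hutchinson, 1989; Weiße et al., 2006). With exact matrix-vector products they are well understood. About $1/\epsilon$ products suffice for Wasserstein error $\epsilon$ (Chen et al., 2021; Braverman et al., 2022; Musco et al., 2025), and this many are necessary (Musco et al., 2026).

Adams et al. (2018) posed the problem that arises when the data set is also large, so that every product uses an independent unbiased estimate of the matrix. They showed that the Chebyshev recursion remains unbiased, and combined it with a random polynomial degree to estimate a smoothed density. Their variance bound is exponential in the inverse squared resolution. This leaves open how many noisy products are really needed.

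Later work gives polynomial answers. Braverman et al. (2022) allow an error of about $\epsilon^3$ in each product, which by averaging gives Wasserstein error $\epsilon$ from roughly $\sigma^2\epsilon^{-7}$ noisy products. If samples can be reused, one can instead fix an average of $\tilde O(\sigma^2\epsilon^{-2})$ of them and apply an exact method to it. This takes about $1/\epsilon$ passes and $\sigma^2\epsilon^{-3}$ products; the same exponent appears in the sparsification approach of Jin et al. (2024) for graphs. Musco et al. (2018) compute histograms with relative error using stochastic linear solvers, treating one spectral window at a time. The rate $\sigma^2\epsilon^{-2}$ is familiar from streaming principal component analysis (Jain et al., 2016; Huang et al., 2021; Gu et al., 2026), but those methods find only the leading eigenvectors and store a vector for each.

This paper determines the cost up to logarithmic factors. First, we show that one mini-batched Chebyshev recursion evaluates a whole family of spectral windows, with the same bound on total noise as for a single window. Second, and this is the main result (Theorem 4.1), we obtain relative-error counts for all sets at once from $\tilde O(\delta^{-2}(\epsilon^{-1}+\sigma^2\epsilon^{-2}))$ products. The key is an estimator that can certify which of its counts are accurate, even under heavy-tailed noise. Third, we obtain Wasserstein error $\epsilon$ from $\tilde O(\epsilon^{-1}+\sigma^2\epsilon^{-2})$ products. Finally, we prove lower bounds that match in $\epsilon$ and $\sigma$.

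## 2 Problem Formulation

Let $A\in\mathbb R^{D\times D}$ be symmetric, and rescaled by a known bound so that $\|A\|\le 1/2$. This keeps the spectrum away from $\pm1$, where the Chebyshev recursion is most sensitive to noise. At step $t$ we choose a vector $v_t$, possibly adaptively, and observe $\hat A_tv_t$. The matrices $\hat A_t=A+E_t$ are independent and identically distributed, and each is used only once. For a known $\sigma$ they satisfy

$$
\mathbb E[E_t]=0,\qquad \mathbb E[E_t^\top E_t]\preceq\sigma^2I,\qquad \mathbb E[E_tE_t^\top]\preceq\sigma^2I. \tag{2.1}
$$

The noise need not be symmetric or bounded. One may always take $\sigma^2=\mathbb E\|\hat A_t\|^2$, the quantity in the variance bound of Adams et al. (2018).

Let $\mu(\Omega)$ be the number of eigenvalues of $A$ in $\Omega\subseteq\mathbb R$, counted with multiplicity, and let $\psi=\mu/D$ be the spectral density. Write $\Omega^\epsilon$ for the set of points at distance at most $\epsilon$ from $\Omega$. We call a finitely supported nonnegative measure $\hat\mu$ an **$(\epsilon,\delta)$-histogram** if

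$$
\hat\mu(\Omega)\le(1+\delta)\,\mu(\Omega^\epsilon)
\quad\text{and}\quad
\hat\mu(\Omega^\epsilon)\ge(1-\delta)\,\mu(\Omega)
\qquad\text{for every }\Omega\subseteq\mathbb R. \tag{2.2}
$$

The support of such a measure is within Hausdorff distance $\epsilon$ of the spectrum, so it misses no eigenvalue and invents none. Any cluster more than $2\epsilon$ from the other eigenvalues has its size determined to within a factor $1\pm\delta$. Taking $\Omega$ to be a half-line gives relative bounds on the number of negative eigenvalues, up to a shift of the threshold by $\epsilon$.

We work in exact real arithmetic. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

## 3 Mini-Batch Estimation of Matrix Polynomials

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kinds. Fix a degree $K\ge1$ and a batch size $m\ge1$, and let $\bar A_k=A+\bar E_k$ be an average of $m$ fresh samples. A *run* is the recursion of Adams et al. (2018) applied to these averages:

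$$
\hat T_0=I,\qquad \hat T_1=\bar A_1,\qquad \hat T_k=2\bar A_k\hat T_{k-1}-\hat T_{k-2}\quad(2\le k\le K).
$$

Applying a run to a vector costs $Km$ products. For $p=\sum_{k\le K}\gamma_kT_k$, write $\hat p=\sum_k\gamma_k\hat T_k$.

The error $\hat T_k-T_k(A)$ obeys the exact recursion with forcing term $c_k\bar E_k\hat T_{k-1}$, where $c_1=1$ and $c_k=2$ for $k\ge2$. Solving that recursion gives

$$
\hat p-p(A)=\sum_{j=1}^K u_j^p(A)\,\bar E_j\hat T_{j-1},
\qquad u_j^p=c_j\sum_{k=j}^K\gamma_kU_{k-j}. \tag{3.1}
$$

Identities of this kind go back to Clenshaw (1955), and Xu et al. (2018) analyze a related mini-batched recursion for the leading eigenvector. What we need is a bound for many polynomials evaluated on the *same* run.

**Lemma 3.1.** *Let $0<\eta\le1$ and $m\ge128\,\sigma^2K\log^2(5K)/\eta$. Let $p_1,\dots,p_B$ have degree at most $K$ and satisfy $\sum_bp_b^2\le1$ on $[-1,1]$. Then the errors $\Delta_b=\hat p_b-p_b(A)$ have mean zero, and*

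$$
\sum_b\mathbb E[\Delta_b^\top\Delta_b]\preceq\eta I,\qquad
\sum_b\mathbb E[\Delta_b\Delta_b^\top]\preceq\eta I. \tag{3.2}
$$

*In particular, $\mathbb E[\hat T_k^\top\hat T_k]\preceq2I$ and $\mathbb E[\hat T_k\hat T_k^\top]\preceq2I$ for $k\le K$.*

*Proof.* Identity (3.1) is algebraic, so we may apply it to the scalars $A=a$ and $\bar E_j=y-a$. This gives

$$
\frac{p(y)-p(a)}{y-a}=\sum_{j=1}^Ku_j^p(a)\,T_{j-1}(y).
$$

Thus the $u_j^p(a)$ are the Chebyshev coefficients of a divided difference.

Let $\mathbf p=(p_1,\dots,p_B)$ and $a=\cos\theta$, with $\theta\in[\pi/3,2\pi/3]$. By Bernstein's inequality, a trigonometric polynomial of degree $K$ that is bounded by one is $K$-Lipschitz. Applying this to the inner product of $\mathbf p$ with each unit vector gives

$$
\|\mathbf p(\cos\phi)-\mathbf p(\cos\theta)\|\le\min\{2,K|\phi-\theta|\}.
$$

For $\phi\in[0,\pi]$ we also have $|\cos\phi-\cos\theta|=2\sin\frac{\phi+\theta}2\sin\frac{|\phi-\theta|}2\ge|\phi-\theta|/\pi$. The integral formula for Chebyshev coefficients therefore yields

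$$
\Big(\sum_bu_j^{p_b}(a)^2\Big)^{1/2}
\le2\int_{-\pi}^{\pi}\min\{2/|t|,K\}\,dt\le8\log(5K).
$$

Hence $\sum_bu_j^{p_b}(A)^2\preceq64\log^2(5K)\,I$.

We now induct on the maximum degree $k\le K$. Suppose that both second moments of $\hat T_j$ are at most $2I$ for $j<k$. The terms of (3.1) are martingale differences, so cross terms vanish. The matrix $\bar E_j$ is independent of $\hat T_{j-1}$ and satisfies (2.1) with $\sigma^2/m$ in place of $\sigma^2$. For polynomials of degree at most $k$, each sum in (3.2) is therefore at most

$$
k\cdot64\log^2(5K)\cdot\frac{\sigma^2}m\cdot2I\preceq\eta I.
$$

Applying this to the single polynomial $T_k$ bounds both second moments of $\hat T_k$ by $T_k(A)^2+\eta I\preceq2I$, which completes the induction. ∎

### 3.1 Unbiased Estimates with Polynomial Variance

Lemma 3.1 already removes the exponential variance from the von Mises estimator of Adams et al. (2018). At location $\lambda$ and concentration $\kappa\ge2$, its coefficients are $\gamma_0=1/\pi$ and $\gamma_k=2I_k(\kappa)T_k(\lambda)/(\pi I_0(\kappa))$, where $I_k$ is the modified Bessel function.

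Draw $k$ with probabilities $\pi_0=e^{-\kappa}I_0(\kappa)$ and $\pi_k=2e^{-\kappa}I_k(\kappa)$. If $k\ge1$, use the batch size of Lemma 3.1 for $K=k$ and $\eta=1$. The estimator $\gamma_k\hat T_k/\pi_k$ is unbiased, and

$$
\mathbb E\|\gamma_k\hat T_k/\pi_k\|_F^2\le\frac{2De^{2\kappa}}{\pi^2I_0(\kappa)^2}=O(D\kappa).
$$

Here $k$ is distributed as the absolute difference of two independent Poisson variables of mean $\kappa/2$. So $\mathbb Ek^2=\kappa$ and $\mathbb Ek^4=3\kappa^2+\kappa$, and the expected cost is $O(\sqrt\kappa+\sigma^2\kappa\log^2\kappa)$.

### 3.2 Polynomial Windows

For counting we use windows of finite degree that sum to one. Partition $[0,\pi]$ into $B\ge2$ consecutive intervals $J_1,\dots,J_B$ of length $h=\pi/B$. We say that $\lambda$ lies in *bin* $b$ if $\arccos\lambda\in J_b$.

For a set $S$ of bins, let $\mu[S]$ be the number of eigenvalues in those bins. Let $S^{+r}$ be the set of bins whose index is within $r$ of an index in $S$. We abbreviate $\{b\}$ to $b$.

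**Lemma 3.2.** *For $0<\zeta<1$ there are an integer $K$ with $3B-1\le K=O(B\log(B/\zeta))$ and polynomials $q_b=\sum_{k\le K}\gamma_{b,k}T_k$ such that $q_b\ge0$ and $\sum_bq_b=1$ on $[-1,1]$, and*

$$
\sum_{b':\,|b'-b|\ge2}q_{b'}(\lambda)\le\zeta\quad\text{for }\lambda\text{ in bin }b,
\qquad\qquad\sum_k\gamma_{b,k}^2\le\frac2B. \tag{3.3}
$$

*Proof.* Consider the Jackson-type kernel

$$
\left(\frac{\sin(3Bt/2)}{3B\sin(t/2)}\right)^{2j}.
$$

It is a nonnegative trigonometric polynomial of degree $K=j(3B-1)$ with value one at zero, so its mean is at least $1/(2K+1)$. It is at most $9^{-j}$ for $h\le|t|\le\pi$. Normalize it to a probability density $\Phi$ on the circle. The mass of $\Phi$ outside $[-h,h]$ is at most $(2K+1)9^{-j}$, which is below $\zeta$ for some $j=O(\log(B/\zeta))$. Define

$$
q_b(\cos\theta)=\int_{J_b}\big(\Phi(\theta-\phi)+\Phi(\theta+\phi)\big)\,d\phi.
$$

These are nonnegative polynomials that sum to one. On the circle, $\theta+\phi$ is at least as far from zero as $\theta-\phi$, which gives the first bound in (3.3). The second follows from Parseval's identity and $q_b^2\le q_b$, since $\frac2\pi\int_0^\pi q_b(\cos\theta)\,d\theta=2/B$. ∎

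We call $N_b=\operatorname{tr}q_b(A)$ the *soft count* of bin $b$. By (3.3),

$$
N_b\le\mu[b^{+1}]+\zeta D,\qquad(1-\zeta)\,\mu[b]\le\sum_{b'\in b^{+1}}N_{b'}. \tag{3.4}
$$

## 4 Randomized Estimation of Eigenvalue Counts

One run estimates every soft count, through $x^\top\hat q_bx$ with a random probe $x$. However, all $D$ eigenvalues feed the noise in this estimate, and this can overwhelm a bin that contains only one. Filtering the probe down to a single bin solves the problem, but doing so for each bin multiplies the cost by $B$.

We instead filter the probe down to a set $S$ of bins that each hold at most $\tau$ eigenvalues. The total noise is then $O(\tau|S|)$, so at least half of these bins receive only $O(\tau)$. If we can tell which half, we can record their counts, remove them from $S$, and repeat. Similar halving schemes are used for sparse Fourier transforms (Hassanieh et al., 2012). The difficulty here is the identification step, because with only two moments a small empirical variance does not ordinarily certify an accurate mean.

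Given $\epsilon,\delta\in(0,1/6]$, set

$$
R=\lfloor\log_2D\rfloor+1,\qquad r=4R+1,\qquad B=\left\lceil\frac{\pi(R(r+1)+1)}\epsilon\right\rceil,
$$

$$
\alpha=\frac\delta{120(2r+1)},\qquad\zeta=\frac\alpha{3(2R+2)D},\qquad\eta=\frac1{50R}.
$$

Take $K$ and the $q_b$ from Lemma 3.2, take the smallest batch size allowed by Lemma 3.1, and put $w=2(K+1)/B$.

### 4.1 An Estimator That Reveals Its Own Variance

Call a set $S$ of bins *$\tau$-light* if $\mu[b]\le\tau$ for every $b\in S^{+3}$. Subsets of a $\tau$-light set are $\tau$-light. Given $S$, define

$$
g=\sum_{b'\in S^{+2}}q_{b'},\qquad p_b=\sum_{b'\in b^{+2}}q_{b'},\qquad L_b=\hat p_b\,\hat g_R\cdots\hat g_1\quad(b\in S).
$$

Here $\hat g_1,\dots,\hat g_R$ are estimates of $g(A)$ from independent runs, and all the $\hat p_b$ come from one further run. Let $(L_b')_{b\in S}$ be an independent copy of this family.

A *trial* draws these filters, two standard Gaussian vectors $x$ and $z$, a uniform degree $s\in\{0,\dots,K\}$, and one more run to supply $\hat T_s$. All of these draws are independent. For each $b\in S$ it returns

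$$
X_b=(z^\top L_b\hat T_sx)\,(z^\top L_b'x),\qquad Z_b=(K+1)\gamma_{b,s}X_b.
$$

The random degree is the importance sampling device of Adams et al. (2018). Here it inserts the window $q_b(A)$ *before* the noisy filter, in expectation, while depending on $b$ only through a scalar weight.

A trial uses $2R+3$ runs, however large $S$ is, and each run is applied to one vector. When the run for the $\hat p_b$ is applied to a vector $v$, we need to keep only the scalars $z^\top\hat T_kv$.

Let $\mathcal L$ be the $\sigma$-field generated by the $L_b$ and $L_b'$, and define

$$
H_b=\mathbb E[Z_b\mid\mathcal L],\qquad V_b=\|L_b\|_F^2\,\|L_b'\|_F^2.
$$

The next lemma shows that $H_b$ is well behaved for *every* bin. The remaining variance is controlled by $V_b$, and a large value of $V_b$ is visible in $X_b$ with constant probability.

**Lemma 4.1.** *Let $\tau\ge1$, and let $S$ be nonempty and $\tau$-light. Then*

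*(a) $\sum_{b\in S}\mathbb E\|L_b\|_F^2\le150\,\tau|S|$.*

*Moreover, for every $b\in S$:*

*(b) $|\mathbb EH_b-N_b|\le\alpha\tau/3$ and $\mathbb EH_b^2\le64\tau^2$;*

*(c) $\mathbb E[X_b^2\mid\mathcal L]\le18V_b$ and $\mathbb E[Z_b^2\mid\mathcal L]\le18wV_b$;*

*(d) $\mathbb P(X_b^2\ge10^{-10}V_b\mid\mathcal L)\ge1/16$.*

*Proof.* Let $G_i=\hat g_i\cdots\hat g_1$ and $\rho_i=\mathbb E[G_iG_i^\top]$, with $\rho_0=I$. The polynomials $g$ and $p_b$ take values in $[0,1]$, and $(1+\eta)^{R+1}\le2$. Lemma 3.1 and independence therefore give

$$
\rho_i\preceq2I\quad(i\le R),\qquad\mathbb E[L_b^\top L_b]\preceq2I. \tag{4.1}
$$

(a) Let $P$ project onto the eigenvectors whose eigenvalues lie in the bins $S^{+3}$, so that $\operatorname{tr}P\le7\tau|S|$. At all other eigenvalues $g\le\zeta$, so $\mathbb E[\hat g^\top\hat g]\preceq P+(\zeta^2+\eta)I\preceq P+\frac12I$. By (4.1),

$$
\operatorname{tr}\rho_{i+1}=\operatorname{tr}\big(\mathbb E[\hat g^\top\hat g]\,\rho_i\big)\le2\operatorname{tr}P+\tfrac12\operatorname{tr}\rho_i.
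$$

It follows that $\operatorname{tr}\rho_R\le4\operatorname{tr}P+2^{-R}D\le29\tau|S|$. Since $\sum_bp_b^2\le\sum_bp_b\le5$, we may apply Lemma 3.1 to the family $p_b/\sqrt5$. This gives

$$
\sum_{b\in S}\mathbb E\|L_b\|_F^2\le5(1+\eta)\operatorname{tr}\rho_R\le150\tau|S|.
$$

(b) We have $\mathbb E[(K+1)\gamma_{b,s}\hat T_s]=q_b(A)$. Averaging over $x$ and $z$ as well gives

$$
H_b=\operatorname{tr}\big(L_b\,q_b(A)\,L_b'^\top\big),\qquad\mathbb EH_b=\operatorname{tr}\big[(p_b^2g^{2R}q_b)(A)\big].
$$

At an eigenvalue in the bins $b^{+1}$ we have $g\ge p_b\ge1-\zeta$. At any other eigenvalue we have $q_b\le\zeta$. Hence $|\mathbb EH_b-N_b|\le(2R+2)\zeta D=\alpha/3$.

By Cauchy–Schwarz, independence and (4.1),

$$
\mathbb EH_b^2\le\big(\mathbb E\|L_b\,q_b(A)^{1/2}\|_F^2\big)^2\le(2N_b)^2.
$$

Finally, $N_b\le4\tau$ by (3.4).

(c) For a fixed matrix $Y$ we have $\mathbb E(z^\top Yx)^4=3\,\mathbb E\|Yx\|^4\le9\|Y\|_F^4$. By Cauchy–Schwarz, the mean of $X_b^2$ over $x$ and $z$ is at most $9\|L_b\hat T_s\|_F^2\|L_b'\|_F^2$. Lemma 3.1 then gives $\mathbb E[X_b^2\mid\mathcal L,s]\le18V_b$. Both claims follow, because $\mathbb E[(K+1)^2\gamma_{b,s}^2]\le w$ by (3.3).

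(d) Condition on $\mathcal L$. The claim is trivial if $V_b=0$, so by scaling we may assume $\|L_b\|_F=\|L_b'\|_F=1$. For $\theta\in[\pi/3,2\pi/3]$ and $K\ge5$,

$$
\frac1{K+1}\sum_{k=0}^K\cos^2(k\theta)\ge\frac12-\frac1{2(K+1)\sin\theta}\ge\frac25.
$$

Thus $\|L_bT_s(A)\|_F^2$ lies in $[0,1]$ and has mean at least $2/5$. It is therefore at least $1/5$ with probability at least $1/4$.

Given $s$, Lemma 3.1 bounds the mean of $\|L_b(\hat T_s-T_s(A))\|_F^2$ by $\eta\le1/50$. This quantity is therefore at most $1/25$ with probability at least $1/2$. Combining the two events, with probability at least $1/8$ we have

$$
\|L_b\hat T_s\|_F\ge\frac1{\sqrt5}-\frac15\ge\frac15.
$$

Now let $Y$ be any matrix with $\|Y\|_F=1$ and singular values $y_i$. Then

$$
\mathbb P(\|Yx\|<0.1)\le e^{1/2}\,\mathbb Ee^{-50\|Yx\|^2}=e^{1/2}\prod_i(1+100y_i^2)^{-1/2}\le\sqrt{e/101}<0.17.
$$

A standard normal variable lies in $[-0.1,0.1]$ with probability below $0.08$, so $\mathbb P(|z^\top Yx|<0.01)\le1/4$. Apply this to the two factors of $X_b$ and take a union bound. Given $s$ and $\hat T_s$, with probability at least $1/2$ we have $X_b^2\ge10^{-8}\|L_b\hat T_s\|_F^2$. Altogether, $X_b^2\ge10^{-8}/25$ with probability at least $1/16$. ∎

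### 4.2 Certifying Half of the Bins

Algorithm 1 combines the usual median of means with a test based on $X_b^2$.

> **Algorithm 1: One round of certified estimation**
>
> *Input:* a set of bins $S$ and a bound $\tau$.
>
> 1. Perform $M$ independent blocks of $n$ independent trials.
> 2. For each block and each $b\in S$, compute the block averages of $Z_b$ and $X_b^2$. Call the block *loud at $b$* if the second average exceeds $10^{10}\tau^2$.
> 3. *Certify* $b$ if at most $0.002M$ blocks are loud at $b$.
> 4. For each certified $b$, return the median of the $M$ block averages of $Z_b$.

**Proposition 4.1.** *Let $\tau\ge1$, let $S$ be $\tau$-light, and let $0<\beta'<1$. Take $n=\lceil Cw/\alpha^2\rceil$ and $M=\lceil C\log(B/\beta')\rceil$ with $C$ sufficiently large. With probability at least $1-\beta'$, Algorithm 1 certifies at least half of $S$, and every returned estimate is within $\alpha\tau$ of the corresponding $N_b$.*

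*Proof.* Let $\nu_b$ be the probability that a block is loud at $b$. By Lemma 4.1(a), at least half of the bins in $S$ have $\mathbb E\|L_b\|_F^2\le300\tau$. For these bins, part (c) gives $\mathbb EX_b^2\le18(300\tau)^2\le10^7\tau^2$. Markov's inequality then gives $\nu_b\le0.001$.

Next consider any $b\in S$ with $\nu_b\le0.003$, and use bars for averages over one block. Condition on the filters of all trials in the block, and suppose that $\bar V_b>v$, where $v=32\cdot10^{20}\tau^2$. Let $\chi\in[0,1]$ be the fraction of $\bar V_b$ contributed by trials in which $X_b^2\ge10^{-10}V_b$.

By part (d), $\chi$ has conditional mean at least $1/16$. So $\chi\ge1/32$ with conditional probability at least $1/32$, and in that event the block is loud. Therefore

$$
\mathbb P(\bar V_b>v)\le32\nu_b\le0.096.
$$

When $\bar V_b\le v$, part (c) bounds the conditional variance of $\bar Z_b$ by $18wv/n$. By part (b), its conditional mean $\bar H_b$ has variance at most $64\tau^2/n$ and bias at most $\alpha\tau/3$. Two applications of Chebyshev's inequality give

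$$
\mathbb P(|\bar Z_b-N_b|>\alpha\tau)\le0.096+\frac{9(18wv+64\tau^2)}{n\alpha^2\tau^2}\le\frac14.
$$

By Hoeffding's inequality and a union bound, two statements hold together with probability at least $1-\beta'$. For every $b\in S$, the fraction of loud blocks is within $0.001$ of $\nu_b$. For every $b\in S$ with $\nu_b\le0.003$, the median is within $\alpha\tau$ of $N_b$. On this event, every bin with $\nu_b\le0.001$ is certified, and every certified bin has $\nu_b\le0.003$. ∎

### 4.3 From Additive to Relative Error

We start with $\tau=D$ and repeatedly halve it, each time setting aside the bins near those found to be heavy.

> **Algorithm 2: Spectral histogram from noisy products**
>
> 1. Set $S_0=\{1,\dots,B\}$, and write $\tau_\ell=2^{-\ell}D$.
> 2. For $\ell=0,\dots,R-1$:
>    - Apply Algorithm 1 with bound $\tau_\ell$, first to $S_\ell$ and then repeatedly to the bins not yet certified at this level. Declare failure if any remain after $\lfloor\log_2B\rfloor+1$ rounds. Call the estimates $\hat N_{b,\ell}$.
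>    - Set $F_\ell=\{b\in S_\ell:\hat N_{b,\ell}>\tau_\ell/8\}$ and $S_{\ell+1}=\{b:b^{+4}\subseteq S_\ell\setminus F_\ell\}$.
>    - For $b\in S_\ell\setminus S_{\ell+1}$, set $\hat N_b=\max\{\hat N_{b,\ell},0\}$.
> 3. Set $\hat N_b=0$ for $b\in S_R$.
> 4. Return the measure $\hat\mu$ that places mass $\hat N_b$ at the node $\cos((b-\frac12)h)$.

**Theorem 4.1.** *Let $\epsilon,\delta,\beta\in(0,1/6]$ and $\Lambda=\log(D/(\epsilon\delta\beta))$. Under (2.1), Algorithm 2 returns an $(\epsilon,\delta)$-histogram with probability at least $1-\beta$. It uses*

$$
O\!\left(\frac1{\delta^2}\left(\frac{\Lambda^{10}}\epsilon+\frac{\Lambda^{16}\sigma^2}{\epsilon^2}\right)\right)
$$

*noisy products, and stores $O(1)$ vectors in $\mathbb R^D$ and $\tilde O(1/\epsilon)$ scalars.*

*Proof.* There are at most $R(\lfloor\log_2B\rfloor+1)$ rounds; take $\beta'$ to be $\beta$ divided by this number. Each round uses fresh randomness. So, with probability at least $1-\beta$, the conclusion of Proposition 4.1 holds in every round whose input set is light for its bound. We work on this event. Note that $\tau_{R-1}\ge1>\tau_R$ and that $\zeta D\le\alpha\le1/40$.

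*Each $S_\ell$ is $\tau_\ell$-light.* This is clear for $\ell=0$. If it holds at level $\ell$, each round halves the number of uncertified bins. Hence every $b\in S_\ell$ receives an estimate with $|\hat N_{b,\ell}-N_b|\le\alpha\tau_\ell$. Any $b\in S_{\ell+1}^{+3}$ has $b^{+1}\subseteq S_\ell\setminus F_\ell$, so (3.4) gives

$$
\mu[b]\le\frac{3(1/8+\alpha)}{1-\zeta}\,\tau_\ell\le\tau_{\ell+1}.
$$

Since $\tau_R<1$, it follows that the bins $S_R^{+3}$ contain no eigenvalues.

*The errors are small relative to nearby counts.* Let $b\in S_\ell\setminus S_{\ell+1}$. Within distance four of $b$ there is a bin that belongs to $F_\ell$ or was removed at an earlier level. By induction, $b$ is within $4(\ell+1)\le4R$ of some $b'\in F_{\ell'}$ with $\ell'\le\ell$. That bin has $N_{b'}\ge(1/8-\alpha)\tau_{\ell'}\ge\tau_\ell/10$. By (3.4),

$$
\mu[b^{+r}]\ge N_{b'}-\zeta D\ge\tau_\ell/20.
$$

For every bin $b$, let $N_b^\circ$ be the part of $N_b$ contributed by eigenvalues in the bins $b^{+1}$, so that $0\le N_b-N_b^\circ\le\zeta D$. For $b\in S_\ell\setminus S_{\ell+1}$ we then have $|\hat N_b-N_b^\circ|\le2\alpha\tau_\ell\le40\alpha\,\mu[b^{+r}]$. For $b\in S_R$ we have $\hat N_b=N_b^\circ=0$. Summing over an arbitrary set $S$ of bins, and using square brackets for such sums, gives

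$$
\big|\hat N[S]-N^\circ[S]\big|\le40\alpha(2r+1)\,\mu[S^{+r}]=\tfrac\delta3\,\mu[S^{+r}]. \tag{4.2}
$$

Lemma 3.2 also gives

$$
N^\circ[S]\le\mu[S^{+1}],\qquad N^\circ[S^{+1}]\ge(1-\zeta)\,\mu[S]. \tag{4.3}
$$

*The upper bound in (2.2).* Given $\Omega$, let $S$ consist of the bins whose nodes lie in $\Omega$. Every point in the bins $S^{+r}$ is within $(r+1)h\le\epsilon$ of $\Omega$. By (4.2) and (4.3),

$$
\hat\mu(\Omega)=\hat N[S]\le(1+\delta/3)\,\mu[S^{+r}]\le(1+\delta)\,\mu(\Omega^\epsilon).
$$

*The lower bound in (2.2).* Suppose that $\mu(\Omega)\ge1$, and let $S$ consist of the bins containing an eigenvalue that lies in $\Omega$. The numbers $\mu[S^{+i(r+1)}]$, for $i=0,\dots,R$, lie between $1$ and $D<2^R$. They cannot more than double at every step. So for some $i<R$, the set $S'=S^{+i(r+1)}$ satisfies $\mu[(S')^{+(r+1)}]\le2\mu[S']$.

All nodes of $(S')^{+1}$ are within $(R(r+1)+1)h\le\epsilon$ of $\Omega$. Applying (4.2) to $(S')^{+1}$ and (4.3) to $S'$ gives

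$$
\hat\mu(\Omega^\epsilon)\ge\hat N[(S')^{+1}]\ge(1-\zeta-2\delta/3)\,\mu[S']\ge(1-\delta)\,\mu(\Omega).
$$

*The cost.* We have $B=O(\Lambda^2/\epsilon)$, $K=O(\Lambda^3/\epsilon)$, $w=O(\Lambda)$ and $m=O(1+\sigma^2K\Lambda^3)$. One run therefore costs $O(\Lambda^3/\epsilon+\Lambda^9\sigma^2/\epsilon^2)$ products. There are $O(\Lambda)$ runs per trial, $O(\Lambda^3/\delta^2)$ trials per block, $O(\Lambda)$ blocks per round, and $O(\Lambda^2)$ rounds. Multiplying gives the stated bound.

Runs are performed one at a time, and each needs a constant number of vectors. The coefficients $\gamma_{b,k}$ can be recomputed from the Fourier coefficients of $\Phi$, so the remaining storage is $O(K+BM)$. ∎

For example, suppose we observe a stream of independent copies of a vector $y$, with $\Sigma=\mathbb E[yy^\top]$. Assume $\|\Sigma\|\le1$ and $\|y\|^2\le\varrho$, where $\varrho\ge1$. Taking $\hat A_t=y_ty_t^\top/2$ gives $\sigma^2\le\varrho/4$. Theorem 4.1 then locates all eigenvalues of $\Sigma$, with approximate multiplicities, from $\tilde O(\varrho\,\epsilon^{-2}\delta^{-2})$ samples, in one pass and with memory linear in $D$.

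## 5 Estimation in the Wasserstein Distance

The distance $W_1$ between two probability measures is the largest difference between their integrals of a 1-Lipschitz function. Taking $\delta=\epsilon$ in Theorem 4.1 would control it, but wastefully. The optimal rate comes from estimating high-degree moments less accurately than low-degree ones, as Musco et al. (2025) do for exact products.

**Theorem 5.1.** *Let $\epsilon\le1/6$ and $D\ge1/\epsilon$. Under (2.1), a probability measure $\hat\psi$ with $\mathbb E\,W_1(\hat\psi,\psi)\le\epsilon$ can be obtained from*

$$
O\big(\epsilon^{-1}\log^3(1/\epsilon)+\sigma^2\epsilon^{-2}\log^5(1/\epsilon)\big)
$$

*noisy products.*

*Proof.* For a linear functional $\xi$ on polynomials, let $\|\xi\|_K$ be the supremum of $|\xi(p)|$ over all $p$ of degree at most $K$ that are bounded by one on $[-1,1]$. Define

$$
f_\phi=\frac1\pi\Big(1+2\sum_{k=1}^K\cos(k\phi)\,T_k\Big).
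$$

Every such $p$ equals $\int_0^\pi p(\cos\phi)f_\phi\,d\phi$, so $\|\xi\|_K\le\int_0^\pi|\xi(f_\phi)|\,d\phi$.

Fix $K$, and take the smallest batch size $m$ allowed by Lemma 3.1 with $\eta=1$. Let $\hat\psi_K(p)$ be the average of $x^\top\hat px/D$ over $n$ independent runs, each with its own standard Gaussian $x$. This is unbiased for $\psi(p)=\int p\,d\psi$. We bound separately the errors due to the probe and to the noise.

The variance of $x^\top f_\phi(A)x$ is $2\operatorname{tr}(f_\phi(A)^2)$. By Cauchy–Schwarz and Parseval's identity, the integral over $\phi$ of its standard deviation is at most $\sqrt{2(2K+1)D}$.

For the noise, substitute $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$ into (3.1) and sum the geometric series. For $\theta\in[\pi/3,2\pi/3]$ and all $j$, this gives

$$
|u_j^{f_\phi}(\cos\theta)|\le\omega_\phi(\cos\theta):=C\min\{K,|\theta-\phi|^{-1}\}.
$$

Put $\Gamma_\phi=\omega_\phi(A)$ and $Y_j=\bar E_j\hat T_{j-1}$. By Cauchy–Schwarz in the eigenbasis of $A$,

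$$
\big(x^\top u_j^{f_\phi}(A)Y_jx\big)^2\le(x^\top\Gamma_\phi x)\,(x^\top Y_j^\top\Gamma_\phi Y_jx).
$$

The mean of a product of two nonnegative Gaussian quadratic forms is at most three times the product of their means. Also, $\mathbb E[Y_jY_j^\top]\preceq(2\sigma^2/m)I$. Summing the orthogonal terms of (3.1) gives

$$
\mathbb E\big(x^\top(\hat f_\phi-f_\phi(A))x\big)^2\le\frac{6K\sigma^2}m(\operatorname{tr}\Gamma_\phi)^2.
$$

Since $\int_0^\pi\operatorname{tr}\Gamma_\phi\,d\phi\le CD\log(5K)$, we conclude that

$$
\mathbb E\|\hat\psi_K-\psi\|_K\le C\sqrt{\frac Kn\left(\frac1D+\frac{\sigma^2\log^2(5K)}m\right)}. \tag{5.1}
$$

Compute $\hat\psi_K$ for $K=1,2,4,\dots,K_*$, where $K_*$ is a sufficiently large power of two of order $1/\epsilon$. Let $\hat\psi$ minimize the convex function $\sum_KK^{-1}\|\hat\psi-\hat\psi_K\|_K$ over probability measures on $[-1,1]$.

By Jackson's theorem, a 1-Lipschitz function on $[-1,1]$ is uniformly within $C/K$ of a polynomial of degree $K$. We may assume that the function vanishes at zero. Telescoping these approximations, and then using the minimality of $\hat\psi$, gives

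$$
W_1(\hat\psi,\psi)\le\frac\epsilon2+C\sum_K\frac{\|\hat\psi-\psi\|_K}K\le\frac\epsilon2+2C\sum_K\frac{\|\hat\psi_K-\psi\|_K}K.
$$

Let $\Lambda_0=\log(1/\epsilon)$, and use $n=\lceil Q/(Km)\rceil$ runs at degree $K$. Since $D\ge1/\epsilon$, we have $m/D\le\epsilon+C\sigma^2\Lambda_0^2$. By (5.1), each of the $O(\Lambda_0)$ terms in the last sum has mean at most $C\sqrt{(\epsilon+\sigma^2\Lambda_0^2)/Q}$. It therefore suffices to take $Q=C\Lambda_0^2(\epsilon+\sigma^2\Lambda_0^2)/\epsilon^2$. The total cost is at most $\sum_K(Q+Km)$, which is within the stated bound. ∎

## 6 Limits on Estimator Performance

Theorem 5.1 is optimal up to logarithms. When $\hat A_t=(a+\sigma g_t)I$ with standard normal $g_t$, it estimates the mean $a$ of a Gaussian to accuracy $\epsilon$, which takes $\Omega(\sigma^2/\epsilon^2)$ observations for small $\epsilon$. Musco et al. (2026) show that $\Omega(1/\epsilon)$ products are needed for suitably large matrices even without noise. We now prove the corresponding bounds for histograms.

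**Theorem 6.1.** *Let $\epsilon\le1/6$ and $\delta<1$. Suppose that an adaptive randomized algorithm makes at most $Q$ products and returns an $(\epsilon,\delta)$-histogram with probability at least $2/3$ on every instance satisfying (2.1). Then*

$$
Q\ge\max\left\{\frac{\sigma^2}{9\epsilon^2}\log\Big(1+\frac{4D}9\Big),\ \Big\lfloor\min\Big\{\frac D4,\frac1{20\epsilon}\Big\}\Big\rfloor\right\}.
$$

*Proof.* For the first bound, let $E_t$ be diagonal with independent $\mathcal N(0,\sigma^2)$ entries. Compare $A=0$ with $A=3\epsilon\,e_ie_i^\top$, where $e_i$ is a uniformly random coordinate vector. A histogram distinguishes these cases according to whether it has mass in $[2\epsilon,4\epsilon]$. The two laws of $(\hat A_1,\dots,\hat A_Q)$ must therefore be at total variation distance at least $1/3$, so their $\chi^2$ divergence is at least $4/9$. The Gaussian likelihood ratio shows that this divergence equals $(e^{9Q\epsilon^2/\sigma^2}-1)/D$, and the bound follows.

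The second bound uses exact products and the hidden Haar method (see Dereziński et al., 2026). Let $d$ be twice the second term of the maximum, and assume $d\ge2$. Let $O$ be a Haar-distributed $d\times d$ orthogonal matrix, and set

$$
A=\frac14\begin{pmatrix}0&I-O\\I-O^\top&0\end{pmatrix}\oplus\frac12I_{D-2d}.
$$

An eigenangle $\theta\in[0,\pi]$ of $O$ gives eigenvalues of $A$ of modulus $|1-e^{i\theta}|/4\ge\theta/(2\pi)$. If $\det O=-1$, then $O$ has eigenvalue one because $d$ is even, so $A$ is singular. Conditional on $\det O=1$, the eigenangles in $[0,\pi]$ have intensity

$$
\frac1\pi\Big(1+2\sum_{j=1}^{d/2-1}\cos^2(j\theta)\Big)\le\frac d\pi
$$

(Meckes, 2019, Chapter 3). In that case, $A$ has an eigenvalue in $[-2\epsilon,2\epsilon]$ with probability at most $4d\epsilon\le2/5$. Testing whether $\hat\mu([-\epsilon,\epsilon])>0$ thus predicts $\det O$ with probability at least $\frac12(\frac23+\frac23\cdot\frac35)>\frac12$.

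On the other hand, a product with $A$ amounts to one product with $O$ and one with $O^\top$. By induction and Haar invariance, $Q$ products reveal $O$ on a subspace $V$ of dimension at most $2Q$. Given these observations, its restriction $V^\perp\to(OV)^\perp$ is a uniformly random isometry. If $2Q<d$, then $\det O$ is still a fair random sign. Hence $Q\ge d/2$. ∎

For fixed $\delta$ and $D\ge1/\epsilon$, Theorem 4.1 is therefore optimal up to logarithmic factors. The first lower bound applies even to estimating the largest eigenvalue to accuracy $\epsilon$.

It is essential that the noise comes from a random *matrix*, as it does for mini-batches. A variance bound on each response is not enough.

**Proposition 6.1.** *Suppose that the response to $v$ is required only to have mean $Av$ and mean squared error at most $\sigma^2\|v\|^2$. Then an algorithm as in Theorem 6.1 needs $Q\ge D\sigma^2/(27\epsilon^2)$.*

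*Proof.* Respond with $Av/\pi_v$ with probability $\pi_v=\min\{1,\|Av\|^2/(\sigma^2\|v\|^2)\}$, and with zero otherwise. This meets the requirements. When $A=0$, every response is zero. When $A=3\epsilon\,e_ie_i^\top$ with $i$ uniform, sum $\pi_v$ over the queries that the algorithm makes while all responses are zero. This shows that a nonzero response occurs with probability at most $9Q\epsilon^2/(D\sigma^2)$. To distinguish the two cases, this probability must be at least $1/3$. ∎

## 7 Discussion

Noisy products reveal the outliers, gaps and approximate multiplicities of a large matrix at a cost that is optimal, up to logarithms, in the resolution and the noise level. The Chebyshev recursion and the random degree of Adams et al. (2018) suffice for this, once they are combined with mini-batches, adaptive filtering and a test for accuracy. Our results concern complexity. The constants and logarithmic powers are large, and we have not evaluated the algorithm empirically. We also do not claim that the factor $\delta^{-2}$ is necessary, and the optimal dependence on $\delta$ remains open.
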